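\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \vv {\mathbf{v}}
\def \e {\mathbf{e}}
\def \bb {\mathbf{b}}
\def \f {\mathbf{f}}
\def \wh {\widehat{\w}}
\def \lh {\widehat{\ell}}
\def \eb {\bar{\eta}}
\def \Reg {\mathrm{Reg}}

\title{How Much Feedback Does the Step Size Need for Smooth Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Let $\phi:\R\to[0,\infty)$ be a convex loss whose derivative is $\gamma$-Lipschitz and at most $L$ in absolute value, and let $\Omega\subset\R^d$ be the ball of radius $R$ around the origin. We are given $T$ i.i.d.\ examples $(\x_t,y_t)$ with $|\x_t|\le 1$ and $y_t=\pm1$, and we identify each with $\z_t=y_t\x_t$. Write $\ell_t(\w)=\phi(\w^\top\z_t)$ and $\ell(\w)=\E[\ell_t(\w)]$. Let $\w_*$ minimize $\ell$ over $\Omega$, and put $\ell_*=\ell(\w_*)$ and $C=LR+\phi(0)+\gamma R^2$.

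Stochastic gradient descent starts at $\w_1=0$ and uses step sizes $\eta_t\ge0$ to compute
\begin{equation}\label{eq:sgd}
\w_{t+1}=\pi_\Omega\big(\w_t-\eta_t\nabla\ell_t(\w_t)\big).
\end{equation}
We consider the mean error of its iterates and the error of their average $\wh=\sum_{t=1}^T\w_t/T$,
\[
\Delta_1=\frac1T\sum_{t=1}^T\ell(\w_t)-\ell_*,\qquad \Delta_2=\ell(\wh)-\ell_*\le\Delta_1 .
\]
We say that an error $\Delta$ has \emph{overhead} $\tau$ if, for every distribution, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\Delta\le\frac{C\tau}{T}+\sqrt{\frac{C\tau}{T}\,\ell_*}.
\end{equation}
Throughout, $u=\ln(1/\delta)$ satisfies $3\le u\le T$, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only. \citet{srebro} proved a bound of this form in expectation, for a step size that depends on $\ell_*$. \citet{jin} derived overhead $O(u+\log\log T)$, and dispensed with $\ell_*$ by a doubling trick: there are about $\log_2T$ epochs, each tuned with the training loss of the one before. Other rules that adapt to the noise consult the data at every step \citep{auer,liorabona}.

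These results leave two questions open. First, how often must the step size be retuned from the data? Second, how much must it learn from them? We answer both with matching upper and lower bounds.

For the first question, the best worst-case overhead with $m$ epochs is, up to absolute constants,
\begin{equation}\label{eq:tau}
\tau_1(m)=\max\Big\{u,\ u^{1/3}(T/u)^{\frac{1}{3(2^m-1)}}\Big\},\qquad
\tau_2(m)=\max\Big\{u,\ u^{1/3}(T/u)^{\frac{1}{4^m-1}}\Big\}
\end{equation}
for $\Delta_1$ and $\Delta_2$ respectively, the latter for losses with a convex square root, such as the squared hinge (Theorem~\ref{thm:epochs}). For constant $\delta$, $\tau_1$ runs through $T^{1/3},T^{1/9},T^{1/21},\ldots$, and constant overhead takes $\log_2\log_2T\pm O(1)$ epochs. The averaged solution needs half as many, by means of step sizes that increase between epochs. So the number of epochs in the doubling trick can be reduced exponentially, and no further. If $T$ is unknown, it can be reduced only by a constant factor.

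For the second question, let $k$ bits of information select the whole sequence of step sizes, and allow any convex combination of the iterates as the output. The best overhead at constant confidence is then $\Theta(1+2^{-k}\log T)$ (Theorem~\ref{thm:bits}). Hence constant overhead takes $\log_2\log_2T\pm O(1)$ bits. A single rule meets this threshold and the epoch threshold for $\Delta_1$ at once.

The closest earlier results concern step sizes fixed in advance. \citet{vaswani} conjectured, for unconstrained problems, that no such sequence adapts to the noise. Our case $k=0$ proves this for the projected iteration. It also shows that a square root of a logarithm, which \citet{attia} pay for annealing a misspecified step size, is unavoidable here. \citet{lichenwang} prove a logarithmic lower bound for a different task, time-uniform convergence with known noise. Our lower bounds concern the iteration (\ref{eq:sgd}), whereas those of \citet{carmon}, for an unknown distance to the optimum, apply to all algorithms. Unlike \citet{sherman}, we let the predictor change at every step.

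The proofs borrow several ideas. Grids of $\log\log T$ epochs, and the comparison of an adaptive grid with a fixed one, come from batched bandits \citep{cds,perchet,gao}. Using one instance against small steps and another against large ones is classical; see \citet{streeter}. \citet{shen} use high-dimensional noise to defeat data-dependent averaging on quadratics.

\medskip
We begin with the first question. An \emph{$m$-epoch rule} divides the $T$ steps into $m$ consecutive, possibly empty, epochs. At the start of each epoch it sees all previous examples, and announces the length of the epoch and all of its step sizes. These need not be constant, monotone or bounded. The rule knows $\phi,R,T,\delta$, and is deterministic unless we say otherwise. Fix $\kappa\in\{1,2\}$ and define
\[
\nu_i=\frac{(2\kappa)^i-1}{2\kappa-1},\qquad G=(T/u)^{1/\nu_m},\qquad s_j=G^{-\nu_{m-j}}\quad(0\le j\le m).
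\]
Since $\nu_{i+1}=2\kappa\nu_i+1$, we have
\begin{equation}\label{eq:grid}
s_0=u/T,\qquad s_m=1,\qquad s_j^{2\kappa}=Gs_{j-1},\qquad \tau_\kappa(m)=\max\{u,(uG)^{1/3}\}.
\end{equation}

All our lower bounds use $R=4$ and the squared hinge $\phi(z)=\frac12(1-z)_+^2$, continued affinely below $-4$, so that $C$ is an absolute constant. Suppose a rule has overhead $\tau$ for $\Delta_\kappa$, and let $\theta=C\tau$. Its guarantee reads
\begin{equation}\label{eq:guar}
T\Delta_\kappa\le\theta+\sqrt{\theta T\ell_*}.
\end{equation}
We will show the rule a long run of one easy example. It then cannot know whether a rare example still has to be learned, which requires large steps, or rare noise is about to arrive, which requires small ones.

Take unit vectors $\bb,\e\in\R^2$ with $\bb^\top\e=1/2$, and let $h(\w)=4-\e^\top\w$. This function is affine and lies in $[0,8]$ on $\Omega$. Under the distribution $P_q$, the example is $\e/4$ with probability $q$, and $\bb$ otherwise. Under $Q_p$, it is $\e/8$ with probability $4p$, $-\e/8$ with probability $p$, and $\bb$ otherwise. The examples other than $\bb$ contribute $qh^2/32$ to $\ell$ under $P_q$, and $p(13/8+h/16+5h^2/128)$ under $Q_p$. The point $4\e$ has $h=0$ and no loss on $\bb$. Therefore
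\begin{equation}\label{eq:PQ}
P_q:\ \ \ell_*=0,\ \ \ell(\w)\ge\frac{q\,h(\w)^2}{32};\qquad\quad
Q_p:\ \ \ell_*=\frac{13p}{8},\ \ \ell(\w)-\ell_*\ge\frac{p\,h(\w)}{16}.
\end{equation}

Write $\w_t=\alpha_t\e+\beta_t\bb$ and $\eb_t=\min\{\eta_t,1\}$. Each step adds a nonnegative multiple of the example, and the projection multiplies the result by a number in $(0,1]$. In particular $\beta_t\ge0$. The following facts hold for arbitrary step sizes.
\begin{itemize}
\item[(a)] If $\alpha_t\le2$, then $h(\w_t)\ge3/8$. Indeed, $8h(\w_t)\ge|\w_t-4\e|^2\ge\frac34(4-\alpha_t)^2$.
\item[(b)] A step on $\bb$ does not decrease $\min\{h,3/8\}$. If the iterate moves at all, then $\alpha_t/2+\beta_t<1$. Hence $\alpha_t<2$, so $\alpha_{t+1}<2$ and (a) applies.
\item[(c)] After a step on $-\e/8$ we have $h(\w_{t+1})\ge\eb_t/16$. Here $|\phi'|\ge1/2$, which gives $\e^\top\w_{t+1}\le\max\{4-\eta_t/16,0\}$.
\item[(d)] Under $P_q$, a step on $\e/4$ increases $\alpha_t$ by at most $\eta_t/2$, because $|\phi'|\le2$ there. A step on $\bb$ does not increase it, because $\alpha_t\ge0$.
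\end{itemize}
By (a) and (\ref{eq:PQ}), if at least $sT/2$ of the iterates have $\alpha_t\le2$ under $P_q$, then
\begin{equation}\label{eq:slow}
\Delta_\kappa\ge\frac{q}{32}\Big(\frac38\Big)^2\Big(\frac s2\Big)^\kappa\ge\frac{qs^\kappa}{1000}.
\end{equation}
For $q=u/(8T)$, all examples equal $\bb$ with probability $(1-q)^T\ge e^{-u/4}>\delta$, and then every $\alpha_t$ is zero. Comparing (\ref{eq:slow}) with (\ref{eq:guar}) gives
\begin{equation}\label{eq:base}
\theta\ge u/8000.
\end{equation}

We next bound the length of a single epoch. Suppose that on the sample $\bb,\bb,\ldots$ the rule has an epoch $\{n'+1,\ldots,n\}$ with $n'\le s'T$ and $n\ge sT$, where $s'\ge u/T$ and $0<s\le1$. We claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:claim}
\theta^3\ge c_0\,u\,s^{2\kappa}/s'.
\end{equation}
Assume the contrary, and set
\[
p=\frac{u}{40s'T}\le\frac1{40},\qquad q=\frac{2000\,\theta}{s^\kappa T},\qquad A=\sqrt{\frac{\theta u}{s'}} .
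\]
The assumption implies
\[
A>\frac{\theta^2}{\sqrt{c_0}},\qquad
\frac pq=\frac{A}{80000}\sqrt{\frac{us^{2\kappa}}{\theta^3s'}}>\frac{A}{80000\sqrt{c_0}} .
\]
By (\ref{eq:base}), $\theta\ge3/8000$, so a sufficiently small $c_0$ ensures
\begin{equation}\label{eq:A}
A\ge\max\{1,\theta\},\qquad p/q\ge10^5A.
\end{equation}
Under either $P_q$ or $Q_p$, the first $n'$ examples all equal $\bb$ with probability at least $(1-5p)^{s'T}\ge e^{-u/4}$. Condition on this event. The step sizes on $I=\{t:n'<t\le sT/2\}$ are then fixed numbers, and the remaining examples are still i.i.d. Let $S=\sum_{t\in I}\eb_t$.

If $qS\le1/2$, we use $P_q$. By Markov's inequality, with probability at least $1/2$ the sum of $\eb_t$ over those $t\in I$ with $\z_t\ne\bb$ is less than $1$. Each of these steps then has $\eta_t=\eb_t$, so (d) gives $\alpha_t\le1/2$ for all $t\le\lfloor sT/2\rfloor+1$. By (\ref{eq:slow}), $T\Delta_\kappa\ge2\theta$, which violates (\ref{eq:guar}).

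If $qS>1/2$, we use $Q_p$. Let $r=\lceil1/(10p)\rceil$. Since $pT\ge pS>p/(2q)\ge1$, we have $r\le1/(5p)\le T/2$. For $t\in I$, let $Z_t$ be the indicator of the event
\[
\z_t=-\e/8,\qquad \z_{t+1}=\cdots=\z_{t+r-1}=\bb,
\]
and let $Y=\sum_{t\in I}\eb_tZ_t$. We have $\E Z_t\ge p(1-5p(r-1))\ge p/2$, so $\E Y\ge p/(4q)$. Two distinct such events are disjoint if their indices differ by less than $r$, and independent otherwise. Hence $\mathrm{Var}(Y)\le\E Y$, and Chebyshev's inequality gives $Y\ge p/(8q)$ with probability at least $1/2$.

When $Z_t=1$, facts (b) and (c) show that $h\ge\eb_t/16$ at each of $\w_{t+1},\ldots,\w_{t+r}$. These stretches do not overlap for different $t$. As $h$ is affine and nonnegative, (\ref{eq:PQ}) and (\ref{eq:A}) yield, for both values of $\kappa$,
\[
T\Delta_\kappa\ge\frac p{16}\sum_{t=1}^Th(\w_t)\ge\frac{prY}{256}\ge\frac{p}{20480\,q}>4A.
\]
The right side of (\ref{eq:guar}) is $\theta+\sqrt{13\theta Tp/8}\le2A$, so the guarantee is again violated. In either case it fails with unconditional probability at least $e^{-u/4}/2\ge\sqrt\delta>\delta$. This proves (\ref{eq:claim}).

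Now let $0=n_0\le n_1\le\cdots\le n_m=T$ be the ends of the epochs on the sample $\bb,\bb,\ldots$, and let $j$ be the first index with $n_j\ge s_jT$. Then $j\ge1$ and $n_{j-1}<s_{j-1}T$. With $(s',s)=(s_{j-1},s_j)$, the claim gives $\theta^3\ge c_0uG$. Together with (\ref{eq:base}), this shows
\[
\tau\gtrsim\tau_\kappa(m).
\]
For a randomized rule, (\ref{eq:base}) holds as before. If $\theta^3<c_0uG$, the argument above shows that every value of the random seed fails with probability at least $\sqrt\delta$ on one of $2m$ fixed distributions. One of these therefore has failure probability at least $\sqrt\delta/(2m)$. So the lower bound extends to randomized rules when $\delta<1/(4m^2)$.

The claim also shows that geometric growth of the epochs is forced when the horizon is unknown. Suppose one deterministic rule has overhead $\tau$ at every horizon $T\ge u$. Take an epoch that starts after step $n'$ on the sample $\bb,\bb,\ldots$ and contains step $n\ge u$. Applying (\ref{eq:claim}) with $T=n$, $s=1$ and $s'=\max\{n',u\}/n$ gives
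\[
n\lesssim\frac{\tau^3}{u}\max\{n',u\}.
\]
For constant $\tau$ and $\delta$, the rule thus uses $\Omega(\log T)$ epochs in its first $T$ steps, as the doubling trick does.

\medskip
We now construct rules that match the lower bound when $T$ is known. Rescale $\w$ by $R$ and the loss by $C$, so that a step size $\eta$ below means $\eta R^2/C$ in the original units. Then $\Omega$ is the unit ball and $0\le\ell_t\le1$ on $\Omega$. Each $\ell_t$ is nonnegative and $1$-smooth on $\R^d$, so $|\nabla\ell_t|^2\le2\ell_t$. As in \citet{srebro} and \citet{jin}, expanding $|\w_{t+1}-\vv|^2$ gives, for $\vv\in\Omega$,
\begin{equation}\label{eq:step}
\eta_t\big[(1-\eta_t)\ell_t(\w_t)-\ell_t(\vv)\big]\le\tfrac12|\w_t-\vv|^2-\tfrac12|\w_{t+1}-\vv|^2 .
\end{equation}
On a block $B$ of consecutive steps with a common step size $0<\eta\le1/2$, it follows that
\begin{equation}\label{eq:reg}
\Reg_B:=\sum_{t\in B}\big(\ell_t(\w_t)-\ell_t(\w_*)\big)\le\frac4\eta+2\eta\sum_{t\in B}\ell_t(\w_*).
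\end{equation}
We pass to expected losses with a standard form of the inequality of \citet{freedman}. It follows from $e^x\le1+x+x^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales.

\begin{thm}\label{thm:freedman}
Let $X_t\in[0,1]$ be an adapted sequence with conditional means $\mu_t$, and fix $\lambda\in(0,1]$ and $v>0$. With probability at least $1-2e^{-v}$, for all $n$ simultaneously,
\[
\Big|\sum_{t\le n}(X_t-\mu_t)\Big|\le\lambda\sum_{t\le n}\mu_t+\frac v\lambda .
\]
\end{thm}

On a fixed block $B$ of length $n$, apply the theorem to $\ell_t(\w_t)$ and to $\ell_t(\w_*)$ with $\lambda=\min\{1/2,\sqrt{v/(n\ell_*)}\}$. Whatever the step sizes, with probability at least $1-4e^{-v}$,
\begin{equation}\label{eq:conv}
\sum_{t\in B}\big(\ell(\w_t)-\ell_*\big)\le2\,\Reg_B+8v+8\sqrt{vn\ell_*}.
\end{equation}

To estimate $\ell_*$, the rule keeps a pilot run of (\ref{eq:sgd}) on the same examples, with constant step size $1/u$. Let $H_n$ be the total training loss of its first $n$ steps. Use (\ref{eq:reg}), and Theorem~\ref{thm:freedman} with $\lambda=1/2$ and $v=2u$. With probability at least $1-4e^{-2u}$, for all $n$,
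\begin{equation}\label{eq:pilot}
\sum_{t\le n}\ell_t(\w_*)\le\tfrac32n\ell_*+4u,\qquad \tfrac12n\ell_*-4u\le H_n\le3n\ell_*+11u .
\end{equation}

Let $\tau=\tau_\kappa(m)$ and $N_j=4^{j-m}s_jT$, so that $N_0\le u$ and $N_m=T$. The rule is as follows. Epoch $j$ ends at $n_j=\lfloor N_j\rfloor$ and, until an alarm is raised, uses the step size
\[
\eta^{(j)}=s_j^{\kappa-1}/\tau\le1/3.
\]
The alarm is raised at the end of the first epoch $J<m$ with $H_{n_J}\ge30u$. The rule then sets $\lh=H_{n_J}/n_J$, and on the whole remaining block $B'=\{n_J+1,\ldots,T\}$ it uses the largest power of two not exceeding $(T\lh)^{-1/2}$. If there is no alarm, we put $J=m$ and $B'=\emptyset$.

Assume (\ref{eq:pilot}). After an alarm we have $\ell_*/3\le\lh\le5\ell_*$ and $T\lh\ge30u$, so (\ref{eq:reg}) gives
\begin{equation}\label{eq:last}
\Reg_{B'}\lesssim u+\sqrt{T\ell_*}.
\end{equation}
For each $j\le J$ we have $N_{j-1}\ell_*\le69u$. For $j=1$ this holds because $N_0\le u$. For $j>1$ it holds because the absence of an alarm gives $n_{j-1}\ell_*\le68u$. Using (\ref{eq:grid}) and $uG\le\tau^3$, we obtain
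\begin{equation}\label{eq:key}
\eta^{(j)}N_j\ell_*=\frac{2^{j-m+1}}{\tau}\sqrt{G\,N_{j-1}\ell_*}\,\sqrt{T\ell_*}\lesssim2^{j-m}\sqrt{\tau T\ell_*}\qquad(j\le J).
\end{equation}

For $\kappa=1$, the first $n_J$ steps form one block with step size $1/\tau$. By (\ref{eq:reg}), (\ref{eq:pilot}) and (\ref{eq:key}), its regret is $\lesssim\tau+\sqrt{\tau T\ell_*}$. We add (\ref{eq:last}) and apply (\ref{eq:conv}) to all $T$ steps with $v=2u$. With probability at least $1-8e^{-2u}\ge1-\delta$,
\[
T\Delta_1\lesssim\tau+\sqrt{\tau T\ell_*}.
\]

For $\kappa=2$, suppose $\sqrt\phi$ is convex on $[-R,R]$. Then $\sqrt\ell$ is convex on $\Omega$ by Minkowski's inequality, so it suffices to bound $\sum_t(\sqrt{\ell(\w_t)}-\sqrt{\ell_*})$. For a block $B$ of length $n$ and $U,V\ge0$,
\begin{equation}\label{eq:root}
\sum_{t\in B}\big(\ell(\w_t)-\ell_*\big)\le U+V\sqrt{\ell_*}
\quad\Longrightarrow\quad
\sum_{t\in B}\big(\sqrt{\ell(\w_t)}-\sqrt{\ell_*}\big)\le\sqrt{nU}+V.
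\end{equation}
This follows from Jensen's inequality and $\ell_*+U/n+V\sqrt{\ell_*}/n\le(\sqrt{\ell_*}+\sqrt{U/n}+V/n)^2$.

Apply (\ref{eq:conv}) to each epoch $j$ with $v_j=2u+m-j$. Apply it also to $B'$ with $v=2u$, conditionally on the examples up to the alarm. Including (\ref{eq:pilot}), the total failure probability is at most $16e^{-2u}\le\delta$. By (\ref{eq:reg}), (\ref{eq:pilot}) and (\ref{eq:key}), an epoch $j\le J$ satisfies the hypothesis of (\ref{eq:root}) with
\[
n\le N_j,\qquad U\lesssim\tau/s_j+v_j,\qquad V\lesssim2^{j-m}\sqrt{\tau T}+\sqrt{v_jN_j}.
\]
Its contribution is therefore $\lesssim2^{j-m}\sqrt{(\tau+m-j)T}$, and these contributions sum to $O(\sqrt{\tau T})$. By (\ref{eq:last}), the block $B'$ has $U\lesssim u$ and $V\lesssim\sqrt{uT}$, and contributes $O(\sqrt{uT})$. Thus $\sqrt{\ell(\wh)}\le\sqrt{\ell_*}+O(\sqrt{\tau/T})$, and squaring gives overhead $O(\tau)$. We have proved the following.

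\begin{thm}\label{thm:epochs}
There are absolute constants $c,K>0$ such that, for all $m\ge1$, $3\le u\le T$ and $\kappa\in\{1,2\}$, with $\tau_\kappa(m)$ as in (\ref{eq:tau}):
\begin{itemize}
\item[(i)] For the squared hinge with $R=4$ and $d=2$, no $m$-epoch rule has overhead $c\,\tau_\kappa(m)$ for $\Delta_\kappa$. If $\delta<1/(4m^2)$, this includes randomized rules.
\item[(ii)] For every loss, radius and dimension, some $m$-epoch rule has overhead $K\tau_1(m)$ for $\Delta_1$. If $\sqrt\phi$ is convex on $[-R,R]$, some $m$-epoch rule has overhead $K\tau_2(m)$ for $\Delta_2$.
\end{itemize}
\end{thm}

Over all losses, the theorem places the best overhead for $\Delta_2$ between the orders $\tau_2(m)$ and $\tau_1(m)$, and we do not determine it exactly.

The rule is simplest for $\kappa=1$ and $m=\lceil\log_2(1+\log_2T)\rceil$. Then $G\le2$ and $\tau=u$, so up to the alarm the pilot coincides with the main run. The rule reads only its own training loss, and changes its step size at most once. Moreover, (\ref{eq:pilot}) implies $30u/N_J\le\lh\le345u/N_{J-1}$, so we may cap $\lh$ at this upper value without affecting the proof. The rule can then produce only $\sum_JO(1+\log(N_J/N_{J-1}))=O(\log T)$ different sequences of step sizes. It thus learns $\log_2\log_2T+O(1)$ bits from the data.

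\medskip
We turn to the second question, and show that this many bits are needed even if the output may discard or reweight iterates. A \emph{menu} is a list of $M$ sequences $(\eta_t^i)_{t\le T}$ of nonnegative step sizes, fixed in advance. A rule that learns $k$ bits chooses from a menu with $M=2^k$. For the lower bound we run all $M$ sequences on the sample, and allow any point in the convex hull of all their iterates.

We again use the squared hinge with $R=4$, in the original units. This time let $\bb,\e,\f_1,\ldots,\f_{4T^2}$ be orthonormal, and let $0<\epsilon\le1/8$. With probability $p$ the example is \emph{noisy}, and equals $(\xi+\epsilon\e)/16$ with $\xi$ uniform on $\{\pm\f_i\}$. Otherwise it is $\bb$. Jensen's inequality gives $\ell(\w)\ge p\,\phi(\epsilon\,\e^\top\w/16)$, while $\ell_*\le\ell(\bb+3\e)=p\,\phi(3\epsilon/16)\le p$. Consequently
\begin{equation}\label{eq:half}
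\e^\top\w\le2\quad\Longrightarrow\quad\ell(\w)-\ell_*\ge p\epsilon/32 .
\end{equation}
We will choose $p$ and $\epsilon$ so that all iterates, and hence their convex hull, stay in this half-space.

With probability at least $7/8$ no index $i$ is drawn twice, so that the vectors $\xi_t$ are orthonormal. Assume this. On a noisy example the margin is at most $1/2$ in absolute value. The step therefore adds $g(\xi_t+\epsilon\e)$ with $\eta_t/32\le g\le\eta_t$. Every iterate thus has the form
\[
\beta\bb+\sum_{t\ \mathrm{noisy}}g_t(\xi_t+\epsilon\e),\qquad g_t\ge0,\qquad\sum_tg_t^2\le16,
\]
and its component along $\e$ is $\epsilon\sum_tg_t$. Each projection shrinks all coefficients by a common factor. Call a step size \emph{large} if it exceeds $2^{11}\epsilon$, and \emph{small} otherwise.

The projection undoes the progress of large steps. To see this, let $F_1$ and $F_2$ be the sum and the Euclidean norm of the current coefficients that came from large steps. We claim that
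\[
F_1\le\Big(1+\frac1{8\epsilon}\Big)F_2
\]
at all times. It holds initially, and projections preserve it by homogeneity. A new large step has $g\ge64\epsilon$ and increases $F_1$ by $g$. Since $F_2\le4$ before the step, it increases $F_2$ by
\[
\sqrt{F_2^2+g^2}-F_2\ge\frac{g^2}{g+8}\ge\frac{g}{1+1/(8\epsilon)}.
\]
This proves the claim. Large steps therefore contribute at most $\epsilon F_1\le4\epsilon+1/2\le1$ to the $\e$-component of any iterate.

For small steps, we use that the menu cannot devote many steps to every scale. Let $k_0=\lceil\frac14\log_2T\rceil$, let $\epsilon$ range over $2^{-3},\ldots,2^{-k_0-2}$, and define
\[
W(\epsilon)=\sum_{i,t:\ \eta_t^i\le2^{11}\epsilon}\frac{\eta^i_t}{2^{11}\epsilon}.
\]
Each pair $(i,t)$ contributes a geometric series of sum at most $2$ to $\sum_\epsilon W(\epsilon)$. We can thus fix an $\epsilon$ with $W(\epsilon)\le2MT/k_0$. Set
\[
\rho=\frac{k_0}{2^{15}M},\qquad p=\frac{\rho}{T\epsilon^2}.
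\]
Here $p\le1$, since $k_0\le\sqrt T$ and $\epsilon^{-2}\le64\sqrt T$. Small steps contribute to the $\e$-component of any iterate at most $\epsilon\sum\eta_t^i$, where the sum is over all $i$ and all noisy $t$ with $\eta^i_t$ small. The unconditional expectation of this quantity is $2^{11}p\epsilon^2W(\epsilon)\le1/8$. By Markov's inequality it is at most $1$ with probability at least $7/8$.

With probability at least $3/4$, then, (\ref{eq:half}) applies to the whole convex hull. Since $Tp\ge\rho$ and $p\ge\ell_*$, each of its points satisfies
\begin{equation}\label{eq:menu}
T\big(\ell(\w)-\ell_*\big)\ge\frac{\sqrt{\rho Tp}}{32}\ge\frac{\rho+\sqrt{\rho T\ell_*}}{64}.
\end{equation}
So the overhead is $\gtrsim(\log T)/M$. It is also $\gtrsim1$: under the earlier distribution $P_q$ with $q=1/(8T)$, all examples equal $\bb$ with probability at least $7/8$, and then (a) and (\ref{eq:PQ}) give an error $\gtrsim1/T$ on the whole hull.

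In the present construction the stochastic gradient has variance $\sigma^2=O(p)$ throughout $\Omega$. For $M=1$, (\ref{eq:menu}) therefore exceeds the noise-adaptive rate $1/T+\sigma/\sqrt T$ by a factor $\Omega(\sqrt{\log T})$. This is the projected form of the conjecture of \citet{vaswani}.

It remains to construct a matching menu. We return to the rescaled units and fix $u=3$. We may assume that $T$ exceeds an absolute constant, since the error is at most $1$. Let $k_1=\lceil\lceil\log_2T\rceil/M\rceil$ and $n=\lfloor T/(2k_1)\rfloor\asymp T/k_1$. Every sequence begins with $\lfloor T/2\rfloor$ steps of size $1/3$, which serve as the pilot. Sequence $i$ continues with stages $k=(i-1)k_1+1,\ldots,ik_1$, where stage $k$ consists of $n$ steps of size $2^{-k}$. Any remaining steps have size zero. The output is the average of the iterates in the last stage.

Let $\lh$ be the mean training loss of the pilot. On the event (\ref{eq:pilot}), which has probability at least $0.99$, we have $1+n\lh\asymp1+n\ell_*$. Let $k_*$ be the least $k\ge1$ with $4^k\ge1+n\lh$. Then $k_*\le\lceil\log_2T\rceil$, and we select the sequence that contains stage $k_*$. Condition on a pilot satisfying (\ref{eq:pilot}), and let $D_k$ be the mean of $\E\,\ell(\w_t)$ over stage $k$. Taking expectations in (\ref{eq:reg}) gives
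\[
D_{k_*}\le(1+2^{1-k_*})\,\ell_*+2^{k_*+2}/n .
\]

To control the later stages we compare with an earlier iterate, following \citet{shamirzhang} and \citet{jain}. Let $t_0$ minimize $\E\,\ell(\w_t)$ within stage $k$, with value $\mu\le D_k$. Sum (\ref{eq:step}) with $\vv=\w_{t_0}$ from $t_0$ to the end of stage $k+1$, and take expectations. The right side is at most zero. With $\eta=2^{-k-1}\le1/4$, each term from stage $k$ on the left is at least $-4\eta^2\mu$. Hence
\[
n\eta\big[(1-\eta)D_{k+1}-\mu\big]\le4n\eta^2\mu,
\qquad\text{and so}\qquad D_{k+1}\le(1+7\cdot2^{-k-1})D_k .
\]
The product of these factors over $k\ge k_*$ is $1+O(2^{-k_*})$. The expected error of the output is therefore
\[
\lesssim2^{-k_*}\ell_*+\frac{2^{k_*}}{n}\lesssim\frac1n+\sqrt{\frac{\ell_*}{n}} .
\]
Markov's inequality at level $0.01$ gives overhead $O(k_1)$, with total failure probability at most $0.02<e^{-3}$. This completes the answer to the second question.

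\begin{thm}\label{thm:bits}
There are absolute constants $c,K>0$ such that, for all $T\ge3$ and $M\ge1$:
\begin{itemize}
\item[(i)] For the squared hinge with $R=4$ and any menu of $M$ sequences, there is a distribution in dimension $4T^2+2$ under which, with probability at least $3/4$, every convex combination of the iterates of all $M$ runs violates (\ref{eq:rate}) with $\tau=c\,(1+(\log T)/M)$.
\item[(ii)] For every loss, radius and dimension, there is a menu of $M$ sequences, selected from by one reading of the training loss, for which a fixed average of the iterates satisfies (\ref{eq:rate}) with $\tau=K(1+(\log T)/M)$, with probability at least $1-e^{-3}$ under every distribution.
\end{itemize}
\end{thm}

\end{document}
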